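# The Exact Exponent of Local Search for Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Harviainen, Sommer, and Sorge studied whether a decision tree with $s$ cuts on $d$ features can be brought down to $t$ errors by adjusting the thresholds of $k$ cuts or by exchanging $k$ cuts. Their algorithms for the parameter $k$ enumerate about $(sD)^k$ and $(sdD)^k$ trees, where $D$ is the domain size. We determine how far this can be improved when $t$ is small. For $d\le s$, the right bounds are $(\sqrt{ds})^k$ for adjustment and $(d\cdot\max\{d,\sqrt s\})^k$ for exchange. We give an algorithm that attains both. Under the strong exponential time hypothesis, the exponents are optimal for every polynomial relation between $d$ and $s$, even if the input tree makes a single error. We also answer the two fixed-parameter tractability questions with which that paper closes: in both cases the problem is W[1]-hard.

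## 1 Introduction

A natural way to improve a decision tree is to change a few of its cuts and keep its shape. Harviainen, Sommer, and Sorge [4] formalized this in two problems. In Threshold Adjustment, up to $k$ cuts receive a new threshold. In Cut Exchange, they may also receive a new feature. In both, the new tree should make at most $t$ errors.

Up to polynomial factors, they solve these problems in time $(sD)^k$ and $(sd(D+1))^k$ [4, Prop. 4.6]. They also rule out time $O(s^{k-\varepsilon})$ for Threshold Adjustment under the strong exponential time hypothesis (SETH) [4, Thm. 5.3]. That reduction gives every cut its own feature, whereas large trees typically reuse features many times. For few features and few errors, even fixed-parameter tractability remained open. Specifically, they ask about Cut Exchange with parameter $d+k+t$, and about Threshold Adjustment with parameter $d+\ell+t$, where $\ell=s-k$.

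We show that both are W[1]-hard (Theorems 5.2 and 5.5). Our main result is sharper. For a rational $\gamma\ge0$, a *$\gamma$-instance* is one with $d\le 5k\,s^\gamma$. Define $\beta(\gamma)$ as follows.

| $\beta(\gamma)$ | $0\le\gamma\le\frac12$ | $\frac12\le\gamma\le1$ | $\gamma\ge1$ |
|---|---|---|---|
| Threshold Adjustment | $(1+\gamma)/2$ | $(1+\gamma)/2$ | $1$ |
| Cut Exchange | $\gamma+1/2$ | $2\gamma$ | $\gamma+1$ |

We solve $\gamma$-instances $\mathcal I$ in time $(k+t+2)^{O(k)}\,s^{\beta(\gamma)k}\,|\mathcal I|^{O(1)}$ (Corollary 4.2). Under SETH, **no entry of the table can be lowered**, even for $t=0$ (Theorem 5.4). Among these lower bounds, only the one in the top right corner follows from [4].

For example, with few features both problems take about $s^{k/2}$ time. This is the square root of the cost of merely guessing which cuts to change, and no further polynomial saving is possible. Our hard trees make exactly one error, so the lower bounds also apply to deciding whether a tree is locally optimal.

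Section 3 provides a general reduction, Section 4 the algorithm, and Section 5 the lower bounds. Statements marked ★ have their proofs completed in the appendix. There are two main ideas.

**(1)** Once a changed cut is fixed, the previous change on its root path can often be chosen greedily. Guessing every second position is known from permutation pattern matching [1], and a related idea appears in $k$-OPT [2]. We combine it with the binary search for thresholds from [8, 7, 4]. We also use that only a few cuts per feature matter at any node, in the spirit of the algorithm for subtree raising with parameter $k+d$ [5].

**(2)** The reductions in [4, 5, 7] encode a value by two opposing features and force cuts by pairs of nearly identical examples. We use both devices. The new difficulty is that the zero-error reductions for the parameter $d$ in [4] spend a number of operations proportional to the number of values. We select a value with just two operations, through their order in the tree. When all thresholds are free, we select it with a single error.

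## 2 Preliminaries

We write $[a,b]$ for the integers from $a$ to $b$, and $[b]=[1,b]$.

**Decision trees.** The data is a multiset $E$ of $n$ examples in $\mathbb R^d$, each red or blue. Each feature takes at most $D$ values. An inner node, or *cut*, $f\le\theta$ sends an example $e$ left if $e[f]\le\theta$ and right otherwise. Leaves carry colors, and an *error* is an example that reaches a leaf of the other color. The tree $T$ has $s$ cuts, at most $h\ge1$ of which lie on any root-to-leaf path. We write $T_v$ for the subtree rooted at $v$.

**Local search.** An instance consists of $E$, $T$, and integers $1\le k\le s$ and $0\le t\le n$. The question is whether at most $k$ operations, followed by any recoloring of the leaves, yield at most $t$ errors. An *adjustment* replaces the threshold of one cut. An *exchange* replaces its feature and threshold, so every adjustment is also an exchange.

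**Reasonability.** Following [4, 5], a tree is *reasonable* if every leaf receives an example and carries a majority color. All our reductions produce reasonable trees. In a reasonable tree, each cut on a path removes at least one value of its feature from the surviving examples. We may then take $h\le d(D-1)$.

**Complexity assumptions.** We refer to [3] for W[1]-hardness and the exponential time hypothesis (ETH). SETH [6] states that for every $\delta>0$ there is a $q$ such that $q$-SAT on $\nu$ variables cannot be solved in time $2^{(1-\delta)\nu}\nu^{O(1)}$.

We reduce from $q$-CSP. An instance has $\kappa$ variables, a domain of size $W$, and a list of *conflicts*, each an assignment to between $1$ and $q$ variables. A *solution* is a full assignment that extends no conflict. The domain can be enlarged freely, by forbidding the new values with unary conflicts.

Since $2$-CSP contains Multicolored Clique, it is W[1]-hard for $\kappa$, and under ETH it has no $f(\kappa)W^{o(\kappa)}$-time algorithm [3]. We also use the standard grouping of variables (see [9]).

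**Lemma 2.1.** *Assume SETH. For every $\delta\in(0,1/2)$ there is a $q$ such that, for every fixed $\kappa\ge2q$, $q$-CSP cannot be solved in time $O(W^{(1-\delta)\kappa})$.*

*Proof.* Take $q$ from SETH. Split the variables of a $q$-CNF formula into $\kappa$ blocks, and view each block as one variable with $W=2^{\lceil\nu/\kappa\rceil}$ values. For each clause, the falsifying assignments to the blocks it meets become conflicts. This takes time $W^q\nu^{O(1)}\le 2^{\nu/2}\nu^{O(1)}$. Since $W^\kappa=O(2^\nu)$, the claim follows. ∎

## 3 From Sorting Lines to Local Search for Decision Trees

An exchange can put any cut anywhere in the tree. In this section we show how to confine all useful changes to a single path.

**Stations and chains.** The *chain* on a list of cuts colors an example red exactly if it satisfies all of them. Each cut has a blue leaf as its right child. Its left child is the next cut, or a red leaf at the end of the list.

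All our trees contain a path of $S$ cuts called *stations*. It starts at the root, and each further station is the right child of the previous one. The left subtree of every station is a chain. The right subtree of the last station is the *terminal chain*. Stations use *main* features, and chains use separate *lock* features. The $\nu$th station has the negative initial threshold $\nu-S-1$.

An *item* is a point with a coordinate in $[-S,\top]$ for every main feature, where $\top\ge2$ is an integer. **Coordinates that we do not specify equal $\top$.** A *setting* assigns to each station a cut on a main feature. By rounding down, we assume that its thresholds are integers. An item is *taken* by the first station that sends it left, if there is one. The *cost* of a setting is the number of stations whose cut differs from the initial one.

The *guard* of a station is the item whose coordinate in that station's feature is the station's initial threshold. Initial thresholds increase along the path, so initially every guard is taken by its own station.

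**Sorting lines.** A *sorting line* consists of a set $F$ of main features, a sequence of stations with *ranks* in $[R]$, and a collection of items. Each item has an interval of *permitted* ranks. The last station $Z$ uses a feature $w$ and is the only station of rank $R$. The following items are always present:

- the guard of every station, with interval $[R]$;
- the *sentinel* $(\top,\dots,\top)$, with the empty interval $[1,0]$;
- the *urgent item*, with $w=1$ and interval $\{R\}$.

A setting is *safe* if no item is taken by a station whose rank it does not permit. We require the initial setting to be safe. A setting is *valid* if it is safe and takes the urgent item. A *test* is an item with $w=1$ that does not permit rank $R$.

**Observation 3.1.** *In a valid setting, all thresholds are below $\top$ and the cut at $Z$ has been changed. Every test is taken before $Z$, by a cut on a feature other than $w$.*

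*Proof.* A threshold of at least $\top$ would cause the sentinel to be taken. So the urgent item is taken by the first cut $w\le\theta$ with $\theta\ge1$, and this cut must be at $Z$. It would also take every test that reaches $Z$. ∎

**Theorem 3.2.** *Given a sorting line and $k\ge1$, we can construct a reasonable tree with $|F|+2k+2$ features, $(k+2)S+k+1$ cuts, and exactly one error, such that:*

1. *Applying a valid setting to its stations removes all errors.*
2. *If $k$ exchanges and a recoloring remove all errors, then there is a valid setting of cost at most $k$.*

*The construction takes time polynomial in $k$ and the size of the line.*

*Proof.* **Construction.** The lock features are $z_r$ and $c_r$ for $r\in[k+1]$. A station of rank $\rho$ gets the chain $z_1\le\rho,\dots,z_{k+1}\le\rho$. The terminal chain is $c_1\le0,\dots,c_{k+1}\le0$.

For each item with interval $[a,b]$ and each $r\in[k+1]$, we create an *$r$-pair* of examples with the item's main coordinates. The red example has $z_r=a$. The blue example has $z_r=b+1$ and $c_r=1$. We add one blue example $e^*$ with the main coordinates of the urgent item and $z_1=R+1$. All other lock coordinates are $0$.

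**Correctness.** The cut $z_r\le\rho$ separates an $r$-pair exactly if $\rho\in[a,b]$. In that case the chain of rank $\rho$ classifies the pair correctly. The terminal chain classifies every pair correctly. The example $e^*$ is classified correctly by all chains except the terminal one. This proves (1) and shows that $e^*$ is the only initial error.

The pairs of the guards and of the sentinel populate all leaves. The leaf of $e^*$ contains at least $k+1$ red examples. Hence the tree is reasonable.

For (2), consider an error-free tree obtained by at most $k$ exchanges. Choose $r\in[k+1]$ such that no new cut uses $z_r$ or $c_r$. Every cut on these two features is then an original cut in its original place.

The sentinel's $r$-pair differs only in $c_r$, so it must reach the terminal chain. Suppose that a station now uses a lock feature. This feature is neither $z_r$ nor $c_r$, so the pair has value $0$ in it. The threshold is therefore negative, and the station sends every example right. Replacing all such cuts by $w\le-S-1$ changes no example's route and gives a setting of cost at most $k$.

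If an item is taken by a station of rank $\rho$, its $r$-pair must be separated in that station's chain. Only the original cut $z_r\le\rho$ can do this, so $\rho$ is permitted. Thus the setting is safe.

All pairs of the sentinel reach the terminal chain, and its $r'$-pair needs a cut on $c_{r'}$ there. So the $k+1$ cuts in that subtree use exactly the features $c_1,\dots,c_{k+1}$. They cannot separate $e^*$ from the sentinel's red examples. Hence the urgent item is taken, and the setting is valid. ∎

## 4 An Algorithm for Threshold Adjustment and Cut Exchange

Put $\hat d=\min\{d,h\}$. Let $B=\sqrt{\hat d h}$ for Threshold Adjustment and $B=d\cdot\max\{\hat d,\sqrt h\}$ for Cut Exchange.

**Theorem 4.1 (★).** *Both problems can be solved in time $(k+t+2)^{O(k)}\cdot B^k\cdot|\mathcal I|^{O(1)}$.*

*Proof.* Let $g$ be the number of features available to an operation at a given cut, so $g=1$ or $g=d$. Let $\mathrm{Fit}(v,X,a,b)$ state that at most $a$ operations in $T_v$ and a recoloring yield at most $b$ errors on $X\subseteq E$. This property is inherited by subsets of $X$.

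We describe a recursive procedure for $\mathrm{Fit}(r,X,a_0,b_0)$. If $a_0=0$, we count the minority examples in all leaves. Otherwise we traverse $T_r$ from the top.

**Records.** A *record* at a node $v$ is a triple $(\mu,a,b)$. Here $\mu$ is a list of operations at distinct proper ancestors of $v$ in $T_r$, in top-down order. Let $X_v(\mu)$ be the examples of $X$ that reach $v$ from $r$ after applying $\mu$. The record is *good* if $\mathrm{Fit}(v,X_v(\mu),a,b)$ holds.

We start with the record $(\emptyset,a_0,b_0)$ at $r$. We accept if some record at a leaf is good, which we can check by counting.

**Extension.** Take a record $(\mu,a,b)$ at a cut $v$, a child $w$ of $v$, and the other child $u$. For all $a'\ge0$ and $b'\in[0,b]$, we create records at $w$ by two rules.

- *Keep $v$.* If $2a'\le a$ and $\mathrm{Fit}(u,X_u(\mu),a',b')$ holds, create $(\mu,a-a',b-b')$.
- *Change $v$.* If $2a'\le a-1$, do the following for each of the $g$ features. Choose a threshold for $v$ that sends the largest set $Y\subseteq X_v(\mu)$ to $u$, subject to $\mathrm{Fit}(u,Y,a',b')$. Append this operation to $\mu$, and create a record with budgets $a-1-a'$ and $b-b'$.

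In the second rule there are at most $D+1$ candidate sets $Y$. They are nested and include the empty set, so binary search finds the threshold. All queries about $u$ are recursive calls. Every record satisfies $|\mu|+a\le a_0$.

**Pruning.** Each cut on the path from $r$ to $w$ imposes a condition $e[f]\le\theta$ or $e[f]>\theta$. The *type* of a condition is its feature together with its direction. Conditions of one type are linearly ordered by implication.

For Cut Exchange, we mark the $k$ strongest original conditions of each type on this path, breaking ties arbitrarily. If there are fewer than $k$, we mark all of them. The nodes of the marked conditions are *critical* for $w$. There are at most $\min\{h,2dk\}\le2k\hat d$ critical nodes. For Threshold Adjustment, no node is critical.

Consider the records at $w$ whose last operation is at a non-critical node. Two of them are *rivals* if they have the same budgets, their lists agree except for the last operation, and their last operations impose conditions of the same type. From each class of rivals we keep only one record, minimizing $|X_w(\mu)|$. We keep all other records.

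We claim that rivals have nested sets $X_w(\mu)$. Let $\mu'$ be their common prefix and $\tau$ their common type.

- An adjustment replaces a condition by one of the same type. So rivals agree on all conditions of types other than $\tau$. Among the conditions of type $\tau$, only the strongest matters.
- An exchange at a non-critical node deletes a condition that is implied by each of $k$ other original conditions. Since $|\mu'|\le k-1$, one of these is still present. So $X_w(\mu)$ is $X_w(\mu')$ restricted by one condition of type $\tau$.

The claim follows in both cases. Consequently, pruning never removes all good records at a node.

**Correctness.** If a created record is good, then so is the record it came from, because solutions for $T_u$ and $T_w$ can be combined. So the procedure accepts only yes-instances.

Conversely, take a good record at a cut $v$ and a solution witnessing this. Let $u$ be a child whose subtree receives no more operations than the other subtree. Let $a'$ and $b'$ be the numbers of operations and errors in $T_u$. If the solution keeps $v$, the first rule creates a good record at $w$. Otherwise, apply the second rule with the solution's feature. It sends to $w$ a subset of what the solution sends there, so it also creates a good record. By induction, a good record at $r$ leads to a good record at a leaf.

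**Number of records.** Let $Q=(k+1)(t+1)$. Let $N_m$ be the largest number of records with $|\mu|=m$ kept at one node, so $N_0\le Q$. For $m\ge1$, the second rule produces at most $QgN_{m-1}$ lists of length $m$ on any edge of the tree.

Records whose last operation is critical exist only for Cut Exchange. Counting budgets, critical nodes, and lists, their number at $w$ is at most
$$Q\cdot 2k\hat d\cdot QdN_{m-1}\le 2kQ^2B\,N_{m-1}.$$

Every other record is determined by its budgets, its prefix $\mu'$, and its last type. There are at most $2\hat d$ types for adjustment and $2d$ for exchange. For $m=1$ this gives at most $2QB$ records. For $m\ge2$, the prefix was produced on one of the at most $h$ edges above $w$, so there are at most $hQgN_{m-2}$ prefixes. For both problems this gives at most $2Q^2B^2N_{m-2}$ records. Hence
$$N_1\le2kQ^2BN_0+2QB,\qquad N_m\le 2kQ^2B\,N_{m-1}+2Q^2B^2N_{m-2}\quad(m\ge2).$$

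With $C=4kQ^2$, induction yields $N_m\le Q(CB)^m$. Appendix A shows that the recursive calls stay within the claimed time. ∎

Substituting $h\le s$, and $h\le d(D-1)$ for reasonable trees, gives the following.

**Corollary 4.2.** *Both problems can be solved on $\gamma$-instances in time $(k+t+2)^{O(k)}s^{\beta(\gamma)k}|\mathcal I|^{O(1)}$. On reasonable trees they can be solved in time $f(d,k,t)\min\{s,D\}^{k/2}|\mathcal I|^{O(1)}$.*

The dependence on $t$ cannot be made polynomial unless FPT = W[1], because both problems are W[1]-hard for $s+d$ [4, Props. 3.4 and 3.7].

## 5 Matching Hardness Results for Both Problems

**The parameter $d+k+t$.** We first spend two operations on each CSP variable. One is more useful the later it occurs on the path, and the other is more useful the earlier it occurs. Forcing the first to precede the second makes them select a common position. Each operation also selects one of $u$ features.

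**Lemma 5.1.** *Consider a CSP with domain $[u]\times[u]\times[p]$, and let $u'\in\{1,u\}$. In polynomial time we can build a sorting line with $2\kappa u+1$ features and $2\kappa pu'+1$ stations. It has a valid setting of cost at most $2\kappa+1$ if and only if the CSP has a solution. If $u'=u$, such a setting needs only adjustments.*

*Proof.* **Construction.** Let $\top=p+1$. The features are $w$ and $x_{i,\alpha},y_{i,\alpha}$ for $i\in[\kappa]$ and $\alpha\in[u]$. For each $i$ and for $j=1,\dots,p$ in this order, append the stations
$$X_{i,j,1},\dots,X_{i,j,u'},\ Y_{i,j,1},\dots,Y_{i,j,u'}.$$
Station $X_{i,j,\alpha}$ has feature $x_{i,\alpha}$ and rank $(2i-2)p+j$. Station $Y_{i,j,\alpha}$ has feature $y_{i,\alpha}$ and rank $(2i-1)p+j$. Finally, append $Z$ with rank $R=2\kappa p+1$.

We add the following items, where a dot ranges over all values of an index. The permitted ranks form an interval in every case.

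- *Limiters,* for all $i$, $\alpha$, and $a\in[p]$. One has $x_{i,\alpha}=a$ and permits the stations $X_{i,j,\cdot}$ with $a\le j$. Another has $y_{i,\alpha}=a$ and permits the stations $Y_{i,j,\cdot}$ with $a\le p+1-j$.
- An *order item* for each $i$. It has $x_{i,\cdot}=y_{i,\cdot}=1$ and permits the stations $X_{i,\cdot,\cdot}$.
- Two *demand tests* for each $i$, one with $x_{i,\cdot}=1$ and one with $y_{i,\cdot}=1$.
- A *conflict test* for each conflict. If the conflict assigns $(\alpha,\alpha',j)$ to variable $i$, the test has $x_{i,\alpha}=j+1$ and $y_{i,\alpha'}=p+2-j$. It has value $1$ in the other features $x_{i,\cdot}$ and $y_{i,\cdot}$ of that variable.

All tests have $w=1$ and interval $[R-1]$. The added items have positive coordinates, so only changed stations can take them. In particular, the initial setting is safe.

**Correctness.** ($\Leftarrow$) Let $(\alpha_i,\alpha_i',j_i)_{i\in[\kappa]}$ be a solution. Put the cut $x_{i,\alpha_i}\le j_i$ at a station $X_{i,j_i,\cdot}$. Put $y_{i,\alpha'_i}\le p+1-j_i$ at a station $Y_{i,j_i,\cdot}$, and put $w\le1$ at $Z$. If $u'=u$, choose the stations that already have these features.

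Limiters and order items are taken only where permitted. The demand tests are taken before $Z$. Every conflict disagrees with the solution on some variable $i$, to which it assigns, say, $(\alpha,\alpha',j)$. If $\alpha\ne\alpha_i$ or $j<j_i$, the new $x$-cut sends its test left. If $\alpha'\neq\alpha_i'$ or $j>j_i$, the new $y$-cut does. So all tests are taken before $Z$, and the setting is valid.

($\Rightarrow$) By Observation 3.1, the demand tests force for each $i$ a changed station with a cut $x_{i,\alpha_i}\le\xi_i$ and another with a cut $y_{i,\alpha_i'}\le\eta_i$. Here $\xi_i,\eta_i\in[p]$. Together with $Z$, these stations exhaust the budget.

The limiter with $x_{i,\alpha_i}=\xi_i$ is taken by the $x$-cut. So that cut is at some station $X_{i,j_i,\cdot}$ with $\xi_i\le j_i$. Likewise, the $y$-cut is at some $Y_{i,j_i',\cdot}$ with $\eta_i\le p+1-j_i'$. The earlier of the two takes the order item, so $j_i\le j_i'$. Therefore
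$$\xi_i\le j_i\qquad\text{and}\qquad\eta_i\le p+1-j_i .$$
If the assignment $(\alpha_i,\alpha_i',j_i)_{i\in[\kappa]}$ extended a conflict, the test of that conflict would reach $Z$. This contradicts Observation 3.1. ∎

**Theorem 5.2.** *Threshold Adjustment and Cut Exchange are W[1]-hard for $d+k$, even if $t=0$ and the input tree is reasonable and has one error. Under ETH, neither can be solved in time $f(d+k)|\mathcal I|^{o(d+k)}$.*

*Proof.* Apply Lemma 5.1 to $2$-CSP with $u=u'=1$, and then Theorem 3.2 with $k=2\kappa+1$. This gives $d=3k+2$. If the CSP has a solution, $k$ adjustments remove the error. Otherwise, even $k$ exchanges cannot produce an error-free tree. ∎

**Many features.** Once $d$ exceeds $\sqrt s$, an exchange can encode more through the feature it deletes than through its position. Our second line uses one exchange per variable.

**Lemma 5.3.** *Consider a CSP with domain $[u]\times[p]$, and let $N\ge1$. In time polynomial in $N$ and the size of the CSP, we can build a sorting line with $\kappa(u+p)+1$ features and $N+\kappa p+1$ stations. It has a valid setting of cost at most $\kappa+1$ if and only if the CSP has a solution.*

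*Proof.* **Construction.** Let $\top=2$. The features are $w$, $x_{i,\alpha}$, and $y_{i,j}$ for $i\in[\kappa]$, $\alpha\in[u]$, and $j\in[p]$. Start with $N$ padding stations with feature $w$ and rank $\kappa+1$. Append a station $Y_{i,j}$ with feature $y_{i,j}$ and rank $i$ for all $i$ and $j$. End with $Z$, of rank $\kappa+2$.

For each $i$, add a demand test with $x_{i,\cdot}=1$ and interval $\{i\}$. For each conflict, add a test with interval $[\kappa]$. If the conflict assigns $(\alpha,j)$ to $i$, this test has $x_{i,\alpha'}=1$ for all $\alpha'\ne\alpha$, and its coordinate $y_{i,j}$ is the initial threshold of $Y_{i,j}$. The initial setting is safe.

**Correctness.** In a valid setting, the demand test of $i$ forces some station $Y_{i,j_i}$ to receive a cut $x_{i,\alpha_i}\le1$. The cut at $Z$ becomes $w\le1$. If the cost is at most $\kappa+1$, nothing else changes.

Any setting of this form is valid exactly if all conflict tests are taken before $Z$. Suppose that a conflict assigns $(\alpha,j)$ to $i$. A station of rank $i$ sends its test left exactly if $j_i\ne j$ or $\alpha_i\ne\alpha$. So the setting is valid exactly if $(\alpha_i,j_i)_{i\in[\kappa]}$ is a solution. ∎

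**Theorem 5.4.** *Assume SETH, and fix a rational $\gamma\ge0$ and $\varepsilon>0$. Neither problem can be solved on $\gamma$-instances in time*
$$f(k)\cdot s^{(\beta(\gamma)-\varepsilon)k}\cdot|\mathcal I|^{O(1)}$$
*for any function $f$. This holds even if $t=0$ and the input tree is reasonable and has one error.*

*Proof.* Write $\beta=\beta(\gamma)$. We may assume $\varepsilon<\beta$. For Threshold Adjustment we may also assume $\gamma\le1$, since $1$-instances are $\gamma$-instances for all larger $\gamma$. Take $q$ from Lemma 2.1 for $\delta=\varepsilon/(2\beta)$, and let $\kappa$ be a large constant.

**Construction.** Let $N$ be a power of $2^b$, where $b$ is the denominator of $\gamma$. We build a sorting line according to the table below and apply Theorem 3.2. Bringing the CSP domain to the required size $W$ enlarges it by at most a constant factor.

| Case | Line | $k$ | $W$ |
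|---|---|---|---|
| Adjustment, $\gamma\le1$ | Lemma 5.1 with $u=u'=N^\gamma$, $p=N^{1-\gamma}$ | $2\kappa+1$ | $N^{2\beta}$ |
| Exchange, $\gamma\le\frac12$ | Lemma 5.1 with $u=N^\gamma$, $u'=1$, $p=N$ | $2\kappa+1$ | $N^{2\beta}$ |
| Exchange, $\gamma>\frac12$ | Lemma 5.3 with $u=N^\gamma$, $p=N^{\min\{\gamma,1\}}$ | $\kappa+1$ | $N^{\beta}$ |

In each case the result is equivalent to the CSP instance, and $N\le s=O(\kappa^2N)$. It is a $\gamma$-instance because
$$d\le2\kappa N^\gamma+2k+3\le5k\,s^\gamma.$$

**Lower bound.** In each case $N^{\beta k}\le W^{\kappa+1}$ and $N\le W$. There are $O(W^q)$ conflicts. So the reduction followed by the supposed algorithm takes time
$$O\big(N^{(\beta-\varepsilon)k}\,W^{cq}\big)\le O\big(W^{(1-2\delta)\kappa+1+cq}\big),$$
where $c$ does not depend on $\kappa$. For $\kappa\ge\max\{2q,(1+cq)/\delta\}$, this contradicts Lemma 2.1. ∎

**The parameter $d+\ell+t$.** If $\ell=0$, every threshold may change, so the budget argument above is unavailable. We instead let the stations simulate a program whose registers can only increase. The program runs for $p$ rounds. At the price of one error, a counter may run one step ahead in a round $j$ of our choice. Two other registers then store $j$ and $p+1-j$ until the end.

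**Theorem 5.5 (★).** *Threshold Adjustment is W[1]-hard for $t$ on reasonable trees with $\ell=0$ and $d=10t+1$. On these instances, ETH rules out time $f(t)|\mathcal I|^{o(t)}$, and SETH rules out time $f(t)\,s^{(1-\varepsilon)t}|\mathcal I|^{O(1)}$ for every $\varepsilon>0$.*

An $s^{t-\varepsilon}$ lower bound was known for $d=s$ [4, Thm. 5.6]. Theorem 5.5 shows that, in contrast to the parameter $k$, having few features does not lower the leading constant in this lower bound.

## 6 Outlook

For a small error bound, we have determined under SETH the best exponent for both problems in terms of $s$ and $d$. Three questions remain. First, our hard instances have many more examples than cuts, so the best exponent in terms of $n$ alone may be smaller. Second, we do not know the exact trade-off when $t$ grows polynomially with $s$. Third, Theorem 5.5 uses errors to make its choices, and it does not settle the parameter $d+\ell$ when $t=0$.

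## Appendix

### A Missing Details of Theorem 4.1

Let $U(a_0)$ be the largest running time of a call with operation budget $a_0$, divided by the number $|T_r|$ of nodes in its subtree. Apart from recursive calls, we spend polynomial time per record, using a dictionary to find rivals. This contributes at most $P\,(CB)^{a_0}$ to $U(a_0)$, where $P=|\mathcal I|^{O(1)}$.

Let $\Lambda=\lceil\log_2(D+1)\rceil+1$. A record with $m$ operations at the parent of $u$ causes at most $2Qg\Lambda$ calls on $T_u$. Each call has a budget $a'$ with $m+2a'\le a_0$. Moreover, $\sum_{u\ne r}|T_u|\le h|T_r|$, and $hg\le B^2$ for both problems. With $K=2(k+1)Q^2\Lambda$, we obtain for $a_0\ge1$
$$U(a_0)\le P\,(CB)^{a_0}+KB^2\max_{a'\le a_0/2}(CB)^{a_0-2a'}\,U(a').$$
Thus $U^*(a)=U(a)/(CB)^a$ satisfies $U^*(0)\le P$ and
$$U^*(a_0)\le P+K\max_{a'\le a_0/2}B^{2-a'}\,U^*(a').$$

The budget at least halves in each step, so this recurrence has at most $j=\lfloor\log_2k\rfloor+1\le k$ steps. The factor $B^{2-a'}$ exceeds $1$ only for $a'\in\{0,1\}$, and each of these values occurs at most once. Hence $U^*(k)\le(j+1)PB^3K^j$.

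Finally, $\Lambda^j\le j!\,e^\Lambda\le k^k(D+1)^{O(1)}$. The total time $|T|\,(CB)^k\,U^*(k)$ is therefore $(k+t+2)^{O(k)}B^k|\mathcal I|^{O(1)}$. ∎

### B Proof of Theorem 5.5

We reduce from a CSP with domain $[p]$. Put $M=p+1$, $\top=M^2$, and $t=\kappa$. We use stations, chains, and guards as in Section 3, but no ranks.

**Construction.** *The tree.* The set $F$ contains five main features $x_i',y_i',a_i,x_i,y_i$ for each $i\in[\kappa]$. The stations form $p$ *rounds*. Every round has, for each $i$, one station on each of these five features in the order listed.

There is a lock feature $c_f$ for each $f\in F\cup\{*\}$. The chain of a station on $f$ consists of the cuts $c_g\le0$ for all $g\ne f$. The terminal chain consists of the cuts $c_g\le0$ for all $g\ne*$. We set $k=s$. Thus $\ell=0$, $d=10\kappa+1$, and $s=O(\kappa^2p)$.

*Weighted items.* An *$f$-item* of weight $\omega$ stands for $\omega$ red–blue pairs with the item's main coordinates. The blue examples have $c_f=1$, and all other lock coordinates are $0$. The item is *hard* if $\omega=t+1$. It is *violated* if it enters a chain without $c_f$. For $f\in F$, this means that it is taken by a station on $f$. For $f=*$, it means that it is not taken at all.

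Every pair of a violated item causes an error, whatever the chain thresholds and leaf colors are. Unchanged chains make no other errors. So we have a yes-instance exactly if some choice of station thresholds violates items of total weight at most $t$.

*Guards and sentinels.* For each station, say on $f$, and each $g\in(F\cup\{*\})\setminus\{f\}$, add its guard as a $g$-item of weight $1$. For each $f\in F$, add the sentinel as a hard $f$-item. The sentinels force all station thresholds below $\top$, which we assume from now on.

At any point along the path, define the *value* of a main feature as the maximum of $0$ and its thresholds so far. Values lie in $V=[0,\top-1]$ and never decrease. An item with positive coordinates has been taken exactly if one of its coordinates is at most the current value of that feature.

*Rules.* Let $f,g,g'$ be distinct main features, and let $\varphi\colon V^2\to\mathbb Z_{\ge0}$ be nondecreasing in both arguments. To impose the *rule* $f\le\varphi(g,g')$, we add a hard $f$-item for all $v,v'\in V$ with $\varphi(v,v')<\top$. Its coordinates are
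$$f=\varphi(v,v')+1,\qquad g=v+1,\qquad g'=v'+1.$$

None of these items is violated if and only if the values satisfy the rule at all times. Indeed, suppose the rule fails when $g$ and $g'$ have values $v$ and $v'$. The item for $(v,v')$ has then been taken, and only a station on $f$ can have taken it. Conversely, suppose a station on $f$ takes the item for $(v,v')$. Directly afterwards, $g\le v$, $g'\le v'$, and $f>\varphi(v,v')\ge\varphi(g,g')$. Rules with one argument work in the same way.

For each $i$ we impose the rules
$$x_i'\le x_i,\qquad y_i'\le y_i,$$
$$x_i\le\max\{x_i'+M,\ a_iM+a_i\},\qquad y_i\le\max\{y_i'+M,\ a_iM+M-a_i\}.$$
All right-hand sides are nondecreasing.

*Tolls and tests.* For each $i$ and $v\in[M]$, *toll $v$* is an $a_i$-item of weight $1$ with $a_i=v$ and $x_i'=vM$.

The tests are hard $*$-items. For each $i$, a demand test has $x_i=pM+1$. Each conflict also has a test. Whenever the conflict assigns $j$ to $i$, this test has $x_i=pM+j+1$ and $y_i=pM+M-j+1$.

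*Reasonability.* Initially only guards are taken. They populate all leaves of the station chains and are classified correctly. The sentinels populate the terminal chain, whose blue leaves contain only blue examples. In its red leaf, every blue example is accompanied by its red partner, and the sentinels contribute further red examples.

**Correctness.** We show that the CSP has a solution if and only if we have built a yes-instance.

($\Rightarrow$) Let $(j_i)_{i\in[\kappa]}$ be a solution. In round $j$, use the current values of $x_i$ and $y_i$ as the thresholds for $x_i'$ and $y_i'$. Set the other three thresholds as follows.

| | $a_i$ | $x_i$ | $y_i$ |
|---|---|---|---|
| $j<j_i$ | $j-1$ | $jM$ | $jM$ |
| $j=j_i$ | $j$ | $jM+j_i$ | $jM+M-j_i$ |
| $j>j_i$ | $j-1$ | $jM+j_i$ | $jM+M-j_i$ |

All thresholds lie in $V$, and the rules hold at all times. Each guard is taken by the first station on its feature, so it is not violated.

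For $v\ne j_i$, the value of $a_i$ stays below $v$ during the first $v$ rounds. If round $v+1$ exists, its station on $x_i'$ takes toll $v$ before the station on $a_i$ can. Hence at most one toll per variable is violated.

The final values are $x_i=pM+j_i$ and $y_i=pM+M-j_i$, so every demand test is taken. Every conflict assigns some $j\ne j_i$ to some variable $i$. If $j<j_i$, the $x_i$-coordinate of its test is at most the final value of $x_i$. If $j>j_i$, the same holds for $y_i$. So all conflict tests are taken, and the violated weight is at most $t$.

($\Leftarrow$) Suppose the violated weight is at most $t$. Then all rules hold and all tests are taken. Fix $i$, and let $J_i\subseteq[M]$ be its set of violated tolls. Define $(\xi_j,\eta_j)=(v,M-v)$ if $J_i=\{v\}$ with $v\le j$, and $(\xi_j,\eta_j)=(0,0)$ otherwise. Both sequences are nondecreasing.

*Claim.* If $|J_i|\le1$, then after round $j\in[0,p]$ we have $x_i\le jM+\xi_j$ and $y_i\le jM+\eta_j$.

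The claim holds for $j=0$. Consider round $j\ge1$. The stations on $x_i'$ and $y_i'$ precede those on $x_i$ and $y_i$. By the first two rules and induction, throughout this round
$$x_i'\le(j-1)M+\xi_{j-1}<jM,\qquad y_i'\le(j-1)M+\eta_{j-1}.$$
So no toll $v\ge j$ has been taken by a station on $x_i'$. Every toll $v$ with $j\le v\le a_i$ is therefore violated. Tolls $j$ and $j+1$ both exist, so either $a_i\le j-1$, or $a_i=j$ and $J_i=\{j\}$.

In the first case, $a_iM+a_i$ and $a_iM+M-a_i$ are both at most $jM$. In the second case, they equal $jM+\xi_j$ and $jM+\eta_j$. The last two rules now give the claim.

If $J_i$ were empty or equal to $\{M\}$, the claim would give $x_i\le pM$ at the end, and the demand test would not be taken. Since $\sum_i|J_i|\le\kappa$, every $J_i$ is therefore a singleton $\{j_i\}$ with $j_i\in[p]$. The final values satisfy $x_i\le pM+j_i$ and $y_i\le pM+M-j_i$. If $(j_i)_{i\in[\kappa]}$ extended a conflict, the test of that conflict would not be taken. So this assignment is a solution.

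**Lower bound.** The reduction runs in polynomial time and has $d+t=11\kappa+1$. With $q=2$, it gives W[1]-hardness and the ETH bound.

For the SETH bound, assume $\varepsilon<1$ and take $q$ from Lemma 2.1 for $\delta=\varepsilon/2$. For fixed $\kappa$ we have $s=O(W)$. The supposed algorithm would thus solve $q$-CSP in time $O(W^{(1-\varepsilon)\kappa+cq})$, where $c$ does not depend on $\kappa$. For large $\kappa$, this contradicts Lemma 2.1. ∎
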